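# A Short Convergence Proof for a Nonsmooth Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract** In [R. J. Baraldi and D. P. Kouri, *Efficient proximal subproblem solvers for a nonsmooth trust-region method*], the authors state that, under the Dennis–Moré condition, their method eventually accepts every step and converges at inexact Newton rates. We give a short, self-contained proof of a corrected form of this result for convergent iterates and uniformly positive definite, bounded model Hessians. The proof rests on one bound for the trial step and dispenses with two of the original conditions on the subproblem solver. Counterexamples show that three corrections are needed. We bound the proximal parameters away from zero, require a rate in the Dennis–Moré condition for quadratic convergence, and adjust the tolerance threshold for q-linear convergence. We also give short proofs, under the original hypotheses, of global convergence in the lower-limit sense and of the decrease at the spectral Cauchy point.

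**Keywords** Nonsmooth Optimization · Trust Regions · Proximal Newton's Method · Dennis–Moré Condition

**Mathematics Subject Classification (2020)** 49M15 · 65K05 · 90C30

## 1 Introduction

Baraldi and Kouri [1,2,3] study a trust-region method for the problem

$$\min_{x\in X}\; F(x):=f(x)+\phi(x) \tag{1}$$

on a real Hilbert space $X$, with $f$ smooth and $\phi$ convex. The main theorem of [3] is stated in two parts: all late steps are accepted [3, Th. 3], and the iterates converge linearly, superlinearly or quadratically according to the accuracy of the subproblem solves [3, Th. 4].

For smooth problems, such rates go back to Dennis and Moré [10] and to Dembo, Eisenstat and Steihaug [9]. Trust-region versions appear in [14, Th. 4.9] and, recently, in [16, Th. 7.17]. Proximal Newton methods are treated in [6,12], and degenerate solutions in [11].

The closest earlier argument is that of [2,3]. It bounds the predicted reduction using an Armijo-type condition on the model, excludes vanishing radii by contradiction, and then invokes [2, Cor. 2] and the proof of [2, Th. 3]. The Armijo-type condition must be checked for each solver, which takes a separate lemma, a variant for inner iterations and a case analysis [3, Lem. 2, Rem. 1, Props. 3–5].

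We start instead by showing that every late trial step, accepted or not, is bounded by a multiple of the stationarity measure. The steps therefore tend to zero, and Cauchy decrease alone gives the required bound on the predicted reduction. The Armijo-type condition, its verification and the argument by contradiction all disappear, and no global convergence theorem is used. The three rates then follow from a single inequality.

The ingredients have classical precedents. This use of Cauchy decrease follows the smooth proof in [14, Th. 4.9], and the recursion for residuals follows [9]. Bounding the error by the sum of the remaining steps is familiar from Levenberg–Marquardt theory [18]. Here it avoids any definiteness assumption on the Hessian of $f$.

The statements [3, Ths. 3 & 4] are false as written, so we prove them with the following changes. Section 6 gives a counterexample for each.

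1. The proximal parameters $t_k$ are bounded away from zero, as they are in the spectral solvers of [3, Sect. 5]. For step acceptance, this is unnecessary if $\phi$ is continuous on its domain.
2. For the quadratic rate, the Dennis–Moré quotient is at most of the order of the error. This is automatic for exact Lipschitz Hessians.
3. For the q-linear rate, we prove a different explicit threshold. It implies the original one whenever the upper bounds $L$ and $\kappa_{\rm curv}$ are chosen to be at least four times the lower curvature bound $m$. Without such a restriction, the original threshold can fail.

Sections 2 and 3 fix the notation and the algorithm. Section 4 proves global convergence and then the main result, Theorems 2 and 3. Section 5 treats the spectral Cauchy point. No result of [1,2,3] is used in the proofs.

## 2 Notation and Problem Assumptions

The following conditions are in force throughout.

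**Assumption 1 (Problem Data)** *The function $\phi:X\to(-\infty,+\infty]$ is proper, closed and convex, $f:X\to\mathbb R$ has an $L$-Lipschitz Fréchet gradient on an open set containing $\operatorname{dom}\phi$, and $\inf F>-\infty$.*

For $t>0$, let $\operatorname{Prox}_{t\phi}(y)$ be the minimizer of $\phi+\frac1{2t}\|\cdot-y\|^2$. We need three textbook facts [4]: $\partial\phi$ is monotone, $\operatorname{Prox}_{t\phi}$ is nonexpansive, and

$$p=\operatorname{Prox}_{t\phi}(y)\iff (y-p)/t\in\partial\phi(p). \tag{2}$$

As in [3], set

$$G(x,g,t):=\tfrac1t\big(x-\operatorname{Prox}_{t\phi}(x-tg)\big),\qquad H:=\|G\|,\qquad h(x,t):=H(x,\nabla f(x),t). \tag{3}$$

By (2), $H(x,g,t)=0$ exactly when $-g\in\partial\phi(x)$, whatever the value of $t$. A point $x$ is *stationary* if $h(x,t)=0$.

The next estimates are of a standard kind. For part b see [5, Th. 10.9], and for relatives of part c see [2,6,12].

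**Proposition 1 (Properties of $H$)** *Let $x,x',g,g'\in X$ and $r,t>0$.*

a: $|H(x,g,t)-H(x',g',t)|\le\big(t^{-2}\|x-x'\|^2+\|g-g'\|^2\big)^{1/2}$.

b: $H(x,g,t)\le\max\{1,r/t\}\,H(x,g,r)$.

c: *Let $B$ be self-adjoint with $mI\preceq B\preceq\kappa I$ and $m>0$. Then $R(s):=H(x+s,g+Bs,t)$ has a zero, and*

$$m\min\Big\{1,\frac{2}{t(m+\kappa)}\Big\}\,\|s\|\le R(0)+R(s)\qquad\forall\,s\in X.$$

*Proof* Write $G=G(x,g,t)$ and $G'=G(x',g',r)$. By (2), $G-g\in\partial\phi(x-tG)$, and likewise for $G'$. Monotonicity gives

$$\big\langle (G-G')-(g-g'),\ (tG-rG')-(x-x')\big\rangle\le0. \tag{4}$$

For part a, take $r=t$ and put $u=G-G'$, $d=(x-x')/t$ and $w=g-g'$. Then

$$\|u\|^2+\|u-d-w\|^2=\|d\|^2+\|w\|^2+2\langle u-w,u-d\rangle\le\|d\|^2+\|w\|^2.$$

For part b, take $(x',g')=(x,g)$. Expanding (4) and applying the Cauchy–Schwarz inequality yields $(\|G\|-\|G'\|)(t\|G\|-r\|G'\|)\le0$, so one of the factors is nonpositive.

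For part c, take $r=2/(m+\kappa)$, so that $\|I-rB\|\le1-rm$. The map

$$T(s):=\operatorname{Prox}_{r\phi}\big(x+s-r(g+Bs)\big)-x$$

is a contraction with modulus $1-rm$, and $\|s-T(s)\|=rH(x+s,g+Bs,r)$. Its fixed point is a zero of $R$. By the triangle inequality and part b,

$$rm\|s\|\le\|s\|-\|T(s)-T(0)\|\le\|T(0)\|+\|s-T(s)\|\le r\max\{1,t/r\}\,(R(0)+R(s)).\qquad\square$$

## 3 Trust-Region Algorithm

At the iterate $x_k$, the method selects an approximate gradient $g_k$, a bounded self-adjoint operator $B_k$ and a parameter $t_k>0$. These define

$$f_k(x):=\tfrac12\langle B_k(x-x_k),x-x_k\rangle+\langle g_k,x-x_k\rangle,\qquad m_k:=f_k+\phi,\qquad h_k:=H(x_k,g_k,t_k).$$

For fixed $\kappa_{\rm rad},\kappa_{\rm fcd}>0$, the trial iterate $x_k^+=x_k+s_k$ must obey the trust-region constraint and the fraction of Cauchy decrease condition

$$\|s_k\|\le\kappa_{\rm rad}\Delta_k, \tag{5a}$$

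$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm fcd}\,h_k\min\Big\{\frac{h_k}{1+\|B_k\|},\Delta_k\Big\}. \tag{5b}$$

In particular, $x_k^+\in\operatorname{dom}\phi$. The actual reduction $\mathrm{ared}_k:=F(x_k)-F(x_k^+)$ is replaced by a computed value $\mathrm{cred}_k$. The evaluation errors are controlled as in [3].

**Assumption 2 (Inexact Objective Function)** *For some $\kappa_{\rm obj}\ge0$, $\zeta>1$, $0<\eta<\min\{\eta_1,1-\eta_2\}$ and positive $\theta_k\to0$,*

$$|\mathrm{ared}_k-\mathrm{cred}_k|\le\kappa_{\rm obj}\,[\eta\min\{\mathrm{pred}_k,\theta_k\}]^\zeta\qquad\forall\,k.$$

**Assumption 3 (Inexact Gradient)** *For some $\kappa_{\rm grad}\ge0$,*

$$\|g_k-\nabla f(x_k)\|\le\kappa_{\rm grad}\min\{h_k,\Delta_k\}\qquad\forall\,k.$$

> **Algorithm 1** The trust-region method of [3, Alg. 1]
>
> **Require:** $x_0\in\operatorname{dom}\phi$, $\Delta_0>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$
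>
> For $k=0,1,2,\dots$
> 1. Build $m_k$, find $x_k^+$ satisfying (5), and set $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$.
> 2. Accept the step ($x_{k+1}=x_k^+$) if $\rho_k\ge\eta_1$. Otherwise reject it ($x_{k+1}=x_k$).
> 3. Choose $\Delta_{k+1}/\Delta_k$ in $[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_3]$ otherwise.

If $\mathrm{pred}_k=0$, then $h_k=0$ and $x_k$ is stationary by Assumption 3. We therefore consider infinite runs with $\mathrm{pred}_k>0$, so that $\rho_k$ is defined and $s_k\neq0$. With $\rho_k^*:=\mathrm{ared}_k/\mathrm{pred}_k$, Assumption 2 gives

$$|\rho_k-\rho_k^*|\le\kappa_{\rm obj}\,\eta^\zeta\theta_k^{\zeta-1}\to0. \tag{6}$$

## 4 Convergence Analysis

We begin with [3, Th. 1], although the local analysis does not depend on it. The lower bound (8) below is the classical one of Powell [15]; see also [7,17]. The usual proofs continue by partitioning the indices according to the proportion of accepted steps, as in [8, Lems. 3.12 & 3.13]. We replace that counting argument by a telescoping sum.

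**Theorem 1** *Let Assumptions 1, 2 and 3 hold, and put $b_k:=1+\max_{1\le i\le k}\|B_i\|$. If*

$$\sum_{k\ge1} 1/b_k=+\infty, \tag{7}$$

*then $\liminf_{k\to\infty}h_k=\liminf_{k\to\infty}h(x_k,t_k)=0$.*

*Proof* Proposition 1a gives $h(x_k,t_k)\le(1+\kappa_{\rm grad})h_k$, so it suffices to treat $h_k$. Suppose that $h_k\ge\epsilon>0$ for all large $k$. For a constant $C$,

$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\tfrac12(L+\|B_k\|)\|s_k\|^2+\kappa_{\rm grad}\Delta_k\|s_k\|\le Cb_k\Delta_k^2,$$

while $\mathrm{pred}_k\ge\kappa_{\rm fcd}\epsilon\Delta_k$ whenever $b_k\Delta_k\le\epsilon$. In view of (6), there are $K$ and $\beta_0\in(0,\epsilon]$ such that the following hold for $k\ge K$: $h_k\ge\epsilon$, accepted steps have $\rho_k^*\ge\eta_1/2$, and $b_k\Delta_k\le\beta_0$ implies $\rho_k\ge\eta_2$.

The radius can thus shrink only when $b_k\Delta_k>\beta_0$. With $\beta:=\min\{\gamma_1\beta_0,b_K\Delta_K\}$, induction gives

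$$b_k\Delta_k\ge\beta\quad\text{and}\quad b_k\Delta_{k+1}\ge\beta\qquad\forall\,k\ge K. \tag{8}$$

Hence $\mathrm{pred}_k\ge\kappa_{\rm fcd}\epsilon\beta/b_k$. Since $F$ is bounded below, $1/b_k$ is summable over the accepted steps.

Now set $V_k:=b_k^{-1}\big(1+\log(b_k\Delta_k/\beta)\big)>0$. The function $(1+\log z)/z$ decreases on $[1,\infty)$ and $b_{k+1}\ge b_k$, so (8) yields

$$V_{k+1}\le\frac{1+\log(b_k\Delta_{k+1}/\beta)}{b_k}=V_k+\frac1{b_k}\log\frac{\Delta_{k+1}}{\Delta_k}.$$

Summing over $k\ge K$, we obtain

$$\log(1/\gamma_2)\sum_{k\text{ rejected}}\frac1{b_k}\le V_K+\log(\gamma_3)\sum_{k\text{ accepted}}\frac1{b_k}<+\infty,$$

which contradicts (7). $\square$

For the local analysis, we keep only the last clause of [3, Assumption 4]. The Armijo-type condition [3, Eq. (17)] and the alternative [3, Eq. (18)] are dropped.

**Assumption 4 (Subproblem Solver)** *The sequence $\{\tau_k\}\subset[0,\infty)$ is bounded. If some $y$ with $\|y-x_k\|\le\kappa_{\rm rad}\Delta_k$ passes the residual test*

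$$H(y,\nabla f_k(y),t_k)\le\tau_kh_k, \tag{9}$$

*then $x_k^+$ passes it too.*

The remaining hypotheses are those of [3, Th. 3], together with the lower bound $t_{\min}$.

**Assumption 5 (Local Data)** *The iterates converge to a stationary point $\bar x$, and $f$ is twice continuously Fréchet differentiable on an open set $U_0\ni\bar x$. For all $k$, $g_k=\nabla f(x_k)$ and $0<t_{\min}\le t_k\le t_{\max}$. For some $m,\kappa_{\rm curv}>0$ and $K_0$,*

$$mI\preceq B_k\preceq\kappa_{\rm curv}I\qquad\forall\,k\ge K_0. \tag{10}$$

*Finally, the Dennis–Moré condition holds:*

$$\delta_k:=\|(B_k-\nabla^2f(\bar x))s_k\|/\|s_k\|\to0. \tag{11}$$

We write $e_k:=\|x_k-\bar x\|$ and

$$c:=m\min\Big\{1,\frac{2}{t_{\max}(m+\kappa_{\rm curv})}\Big\},\qquad\Lambda:=\sqrt{t_{\min}^{-2}+L^2},\qquad\omega:=\frac{t_{\max}}{t_{\min}}.$$

**Theorem 2** *Let Assumptions 1, 2, 4 and 5 hold. Then $\rho_k\to1$, and for all large $k$ we have $x_{k+1}=x_k^+$, $\Delta_{k+1}\ge\Delta_k$, and $x_k^+$ passes (9).*

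*Proof* Since $h(\bar x,t_k)=0$, Proposition 1a gives

$$h_k\le\Lambda e_k\to0. \tag{12}$$

Let $k\ge K_0$. By Proposition 1c, the left-hand side of (9) vanishes at a point $y_k$, and $c\|y_k-x_k\|\le h_k$. If $\|y_k-x_k\|\le\kappa_{\rm rad}\Delta_k$, then $x_k^+$ passes (9), and Proposition 1c gives

$$c\|s_k\|\le(1+\tau_k)h_k. \tag{13}$$

Otherwise $\|s_k\|<\|y_k-x_k\|$ by (5a), and (13) holds again. Thus $s_k\to0$. Moreover, by (13) and (5a), both $h_k$ and $\Delta_k$ are at least fixed positive multiples of $\|s_k\|$. So (5b) and (10) provide $\kappa_0>0$ with

$$\mathrm{pred}_k\ge\kappa_0\|s_k\|^2. \tag{14}$$

For large $k$, the segment from $x_k$ to $x_k^+$ lies in $U_0$, and

$$\varepsilon_k:=\delta_k+\max_{0\le\sigma\le1}\|\nabla^2f(x_k+\sigma s_k)-\nabla^2f(\bar x)\|\to0.$$

The gradient of $f-f_k$ vanishes at $x_k$, and $\|(\nabla^2f(\cdot)-B_k)s_k\|\le\varepsilon_k\|s_k\|$ on the segment. Integrating once and twice yields

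$$\|\nabla f(x_k^+)-\nabla f_k(x_k^+)\|\le\varepsilon_k\|s_k\|,\qquad|\mathrm{ared}_k-\mathrm{pred}_k|\le\tfrac12\varepsilon_k\|s_k\|^2. \tag{15}$$

By (14), (15) and (6), $\rho_k\to1$. Eventually, then, every step is accepted and the radii do not decrease. Since $\|y_k-x_k\|\le h_k/c\to0$, Assumption 4 shows that $x_k^+$ eventually passes (9). $\square$

**Theorem 3** *Let Assumptions 1, 2, 4 and 5 hold.*

1. *If $\tau_k\to\bar\tau<1/\omega$, then $x_k$ converges r-linearly and*

$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le\frac{\Lambda}{c}\cdot\frac{\omega\bar\tau(1+\bar\tau)}{1-\omega\bar\tau}. \tag{16}$$

   *The convergence is q-linear if this bound is less than one. In particular, it is q-linear if $t_k\equiv r_0$, $\min\{L,\kappa_{\rm curv}\}\ge4m$ and*

$$\bar\tau<\frac{m}{r_0L+1}\min\Big\{r_0,\frac{2m}{\kappa_{\rm curv}^2}\Big\}. \tag{17}$$

2. *If $\tau_k\to0$, then the convergence is q-superlinear.*

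3. *If $\nabla^2f$ is Lipschitz continuous on $U_0$, $\tau_k\le\tau h_k^{1+\alpha}$ for some $\tau>0$ and $\alpha\ge0$, and $\delta_k=O(e_k)$, then the convergence is q-quadratic.*

*Proof* In each case $\tau_k\to\bar\tau<1/\omega$, with $\bar\tau=0$ in parts 2 and 3. For large $k$, Theorem 2, parts b and a of Proposition 1, (15) and (13) give

$$h_{k+1}\le\omega\,h(x_k^+,t_k)\le\omega(\tau_kh_k+\varepsilon_k\|s_k\|)\le q_kh_k,\qquad q_k:=\omega\Big(\tau_k+\frac{1+\tau_k}{c}\,\varepsilon_k\Big).$$

Since $q_k\to\omega\bar\tau<1$, we can sum (13) against a geometric series:

$$e_k\le\sum_{j\ge k}\|s_j\|\le(M+o(1))\,h_k,\qquad M:=\frac{1+\bar\tau}{c(1-\omega\bar\tau)}.$$

This proves r-linear convergence. Applying the same bound at $k+1$ and using (12), we find

$$e_{k+1}\le(M+o(1))\,\Lambda\,q_k\,e_k. \tag{18}$$

Both (16) and part 2 follow. In part 3, (12) and (13) show that $\tau_k$ and $\|s_k\|$ are $O(e_k)$. Hence so are $\varepsilon_k$ and $q_k$, and (18) gives $e_{k+1}=O(e_k^2)$.

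It remains to compare (17) with (16), taking $t_{\min}=t_{\max}=r_0$. Put $\lambda:=r_0L$ and $a:=m\min\{r_0,2m/\kappa_{\rm curv}^2\}$, so that (17) reads $\bar\tau<a/(1+\lambda)$. The condition $\min\{L,\kappa_{\rm curv}\}\ge4m$ implies $a\le r_0c$ and $a\le\min\{\lambda/4,1/8\}\le\lambda/(2+2\lambda)$. Therefore $\bar\tau<1$ and

$$\Big(\frac{1-\bar\tau}{1+\bar\tau}\Big)^2\ge1-4\bar\tau\ge\frac{1+\lambda^2}{(1+\lambda)^2}.$$

As $r_0\Lambda=\sqrt{1+\lambda^2}$, the bound in (16) is at most $\bar\tau(1+\lambda)/a<1$. $\square$

*Remark 1 (The Linear Threshold)* Condition (17) is [3, Eq. (22)]. The symbol $r_0$ is not defined there. We read it as the constant value of $t_k$, its meaning in [13, Eq. (3.3)]. When $\min\{L,\kappa_{\rm curv}\}<4m$, the bound (16) remains valid, but we do not determine exactly when (17) suffices. For constant $t_k$, the r-linear rate holds for every $\bar\tau<1$.

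*Remark 2 (Acceptance without $t_{\min}$)* Neither (13) nor (14) uses $t_{\min}$. In the proof that $\rho_k\to1$, it serves only to show that $s_k\to0$. On the other hand, $\mathrm{pred}_k>0$, (10) and $-\nabla f(\bar x)\in\partial\phi(\bar x)$ imply

$$\tfrac m2\|s_k\|^2\le\phi(x_k)-\phi(\bar x)+\langle\nabla f(\bar x),x_k-\bar x\rangle+Le_k\|s_k\|.$$

Thus $s_k\to0$ also when $\phi(x_k)\to\phi(\bar x)$. If $\phi$ is continuous on its domain, [3, Th. 3] therefore holds exactly as written.

## 5 Spectral Cauchy Points

The spectral solvers of [3] secure (5) by improving on a particular Cauchy point. Its decrease is established in [3, Prop. 2] by cases on the optimal step length and the sign of the curvature. One comparison step length suffices.

Suppose that $h_k>0$. Let $p_k:=-t_kG(x_k,g_k,t_k)$ and

$$\psi_k(\alpha):=\tfrac12\alpha^2\langle B_kp_k,p_k\rangle+\alpha\big(\langle g_k,p_k\rangle+\phi(x_k+p_k)-\phi(x_k)\big).$$

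The spectral Cauchy point is $x_k^c:=x_k+\alpha_kp_k$, where $\alpha_k$ minimizes $\psi_k$ over $0\le\alpha\le\min\{1,\Delta_k/\|p_k\|\}$.

**Proposition 2** *If $h_k>0$ and $t_k\ge t_{\min}>0$, then $x_k^c$ satisfies (5) with $\kappa_{\rm rad}=1$ and $\kappa_{\rm fcd}=\frac12\min\{1,t_{\min}\}$.*

*Proof* Condition (5a) holds by construction. By (2), $-p_k/t_k-g_k\in\partial\phi(x_k+p_k)$, so the linear coefficient of $\psi_k$ is at most $-\|p_k\|^2/t_k=-t_kh_k^2$. The step length $\alpha:=t_k^{-1}\min\{t_k,\Delta_k/h_k,1/(1+\|B_k\|)\}$ is feasible. By the convexity of $\phi$,

$$m_k(x_k)-m_k(x_k^c)\ge-\psi_k(\alpha_k)\ge-\psi_k(\alpha)\ge\alpha t_kh_k^2\big(1-\tfrac12\alpha t_k\|B_k\|\big)\ge\tfrac12h_k\min\Big\{t_kh_k,\Delta_k,\frac{h_k}{1+\|B_k\|}\Big\}.$$

Since $t_kh_k\ge t_{\min}h_k/(1+\|B_k\|)$, this gives (5b). $\square$

Any point of the trust region whose model value is at most $m_k(x_k^c)$ inherits (5), and Section 4 needs no other decrease condition. Assumption 4 remains a hypothesis on the solver, and a fixed cap on the inner iterations can violate it.

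## 6 Counterexamples

The following runs of Algorithm 1 satisfy the hypotheses stated in [3], with $\bar x=0$. They use exact evaluations, $\kappa_{\rm rad}=1$, $\kappa_{\rm fcd}=\gamma_1=\gamma_2=\frac12$ and $\gamma_3=2$. The radius is $2$ immediately after a rejection and $4$ otherwise.

In every run, $I\preceq B_k\preceq2I$, $\|s_k\|\le2$ and $\mathrm{pred}_k\ge h_k^2/4$, which gives (5). Every trial iterate passes (9), so (14) holds for all $k$. The Armijo-type condition of [3] reads $\mathrm{pred}_k\ge\mu(\mathrm{pred}_k+\frac12\langle B_ks_k,s_k\rangle)$, so it too holds for a small fixed $\mu>0$.

**The Linear Threshold.** Let $X=\mathbb R$, $f(x)=x^2/2$, $\phi(x)=\max\{x,0\}$, $B_k=1$, $t_k=r_0=2$ and $\tau_k=\frac12$. With $m=L=\kappa_{\rm curv}=1$, the right-hand side of (17) is $\frac23$. The model is exact, so $\rho_k=1$.

For $0<a\le1$, we have $h(a,2)=a$ and $h(-a,2)=a/2$. The steps

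$$a\ \longmapsto\ -a\ \longmapsto\ a^2/4$$

therefore pass (9). Their predicted reductions are $a$ and $a^2/4-a^4/32$. Repeating them from $x_0=1$ gives $x_k\to0$ with $e_{k+1}=e_k$ for every even $k$. The convergence is not q-linear.

**The Quadratic Rate.** Let $X=\mathbb R$, $f(x)=x^2/2$, $\phi=0$, $t_k=1$, $\tau_k=0$ and $B_k=(k+2)/(k+1)$. Exact model minimization gives $\mathrm{pred}_k=h_k^2/(2B_k)$ and $\rho_k\ge1$. From $x_0=1$ we obtain $x_k=1/(k+1)!$. Here $\delta_k=1/(k+1)\to0$, but $e_{k+1}/e_k^2\to\infty$.

**Vanishing Proximal Parameters.** Let $X=\mathbb R\times\ell^2$, $B_k=I$, and

$$f(u,v)=\tfrac12(u^2+\|v\|^2)+12\max\{0,u-\tfrac12\}^2,\qquad\phi(u,v)=\|v\|_1.$$

By spreading mass evenly over enough coordinates, choose $v_0,v_1,\dots$ with

$$\|v_j\|_1=1+4^{-j},\qquad\nu_j:=\|v_j\|\le4^{-j},\qquad\nu_{j+1}\le\nu_j/(j+4).$$

At an iterate with $u\le\frac12$, the model is $\frac12\|\cdot\|^2+\phi$ up to a constant. If $\|v\|\le t_k\le1$, the left-hand side of (9) at $y=(u,v)$ then equals $(u^2+\|v\|^2/t_k^2)^{1/2}$.

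*Acceptance fails.* Take $\tau_k=1$ and $x_{2j}=x_{2j+1}=(0,v_j)$.

- For $k=2j$, use $t_k=\nu_j$ and $x_k^+=(1,0)$. Both $h_k$ and the trial residual equal $1$. Also $\mathrm{pred}_k\in[\frac12,2]$ and $\mathrm{ared}_k=\mathrm{pred}_k-3<0$.
- For $k=2j+1$, use $t_k=1$ and $x_k^+=(0,v_{j+1})$. Now $h_k=\nu_j$, the trial residual is $\nu_{j+1}$, $\mathrm{pred}_k\ge\frac34\,4^{-j}$ and $\rho_k=1$.

Thus $x_k\to0$ while every other step is rejected.

*Superlinear convergence fails.* Take instead $x_k=(4^{-k}/2,v_k)$, $x_k^+=x_{k+1}$ and $t_k=2^k\nu_k$. Then $4^{-k}\le h_k^2\le2\cdot4^{-k}$, $\mathrm{pred}_k\ge\frac34\,4^{-k}$ and $\rho_k=1$. The squared trial residual is

$$\tfrac14\,16^{-k-1}+4^{-k}(\nu_{k+1}/\nu_k)^2=o(h_k^2),$$

so (9) holds with $\tau_k\to0$. Yet $\frac12\,4^{-k}\le e_k\le2\cdot4^{-k}$, and hence $e_{k+1}/e_k\ge1/16$.

## 7 Conclusion

Under Assumptions 1, 2, 4 and 5, the local theory of Algorithm 1 rests on the step bound (13). Combined with Cauchy decrease, it gives eventual acceptance. Summed over the remaining steps, it gives (18) and with it the three rates. No Armijo-type condition on the solver and no definiteness of $\nabla^2f(\bar x)$ is required. We leave open the sharp threshold for q-linear convergence in the norm of $X$.
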